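# Robustness of Reweighted Least Squares Kernel Based Regression after Finitely Many Steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reweighting is a cheap way to protect Least Squares Kernel Based Regression (LS-KBR) against outliers. Debruyne, Christmann, Hubert and Suykens showed that, under a condition on an operator norm, the limit of infinitely many reweighting steps has a bounded influence function. We prove a version of this theorem that holds after finitely many steps, uniformly in the outliers and in the initial fit, and we determine how many steps it requires. Starting from least squares, $k$ steps resist exactly $k$ outliers of arbitrary size: for every normalized bounded kernel, every bounded score function and every regularization parameter $\lambda\ge1/n$, the breakdown point is $(k+1)/n$. Against unrestricted contamination of size $t$, the necessary and sufficient number of steps is $(1+o(1))\log t/\log\log t$. The operator norm condition is replaced by one that is necessary and sufficient for smooth scores, and that logistic weights satisfy at every distribution. In the classical regression model we also obtain a global convergence rate independent of $\lambda$.

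## 1 Introduction

Kernel Based Regression (KBR) fits a function by minimizing a penalized risk over a reproducing kernel Hilbert space (RKHS). The least squares version only needs a linear solver, but one outlier can move its fit arbitrarily far. Suykens et al. [2002] therefore proposed to refit with weights computed from the residuals. The main theorem of Debruyne et al. [2010] supports this proposal: if a certain operator has norm below one, the limit of the reweighting sequence has a bounded influence function for bounded kernels and scores, even from a least squares start.

Much is now known about such limits. For smooth convex Lipschitz losses, the risk minimizer has a bounded influence function [Christmann and Steinwart, 2007], also without moment assumptions [Christmann et al., 2009]. It is qualitatively robust [Hable and Christmann, 2011] and Lipschitz in total variation [Christmann et al., 2018, Köhler and Christmann, 2022]. Statistical rates are given by Kalogridis [2026]. Further work on kernel reweighting includes Dong and Yang [2019] and the overview of De Brabanter and De Brabanter [2021].

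In practice the iteration is stopped, and guarantees for the minimizer do not transfer to a fixed number of steps. Linear convergence is known for related reweighting algorithms [Nikolova and Ng, 2005, Mukhoty et al., 2019, Peng et al., 2022]. It gives a step count proportional to the logarithm of the initial error, and with a least squares start the outliers control that error. The classical theory of $k$-step estimators mainly describes which properties are inherited from the initial estimator [He and Portnoy, 1992, Rousseeuw and Croux, 1994, Gervini and Yohai, 2002].

In Section 3 we show that finitely many steps create robustness which the initial fit does not have. The main results are as follows.

- If $n\lambda\ge1$, the $k$-step estimator has breakdown point exactly $(k+1)/n$ for $k<n$ (Theorem 1 and Corollary 1). The loss need not be convex.
- Against arbitrary contamination of size $t$, the required number of steps is asymptotic to $\log t/\log\log t$ (Theorem 2 and Corollary 2).
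- After these steps, the iterates follow the first order expansion given by the influence function of the limit, up to a geometrically decreasing error. The bound is uniform in the contamination (Theorem 3). This is our strengthening of the theorem of Debruyne et al.
- For smooth scores the hypothesis of Theorem 3 is also necessary. For the original pointwise conclusion, a positive definite Hessian can replace the operator norm condition (Theorem 4).
- In the regression model, for which Debruyne et al. treated two special cases, we obtain a global rate that does not depend on $\lambda$ (Theorem 5).

For smooth convex losses the influence function of the limit is already covered by Christmann et al. [2009]. In that case the contribution lies in the statements about finitely many steps, which to our knowledge are new for every weight function considered here.

Section 2 fixes notation and Section 4 contains examples. The proofs are in the Appendix.

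## 2 Kernel based regression

### 2.1 Kernels

Let $K$ be a bounded measurable kernel on $\mathcal X$ with separable RKHS $\mathcal H$, norm $\|\cdot\|$ and feature map $\Phi(x)=K(\cdot,x)$. We normalize $\sup_xK(x,x)=1$, which amounts to rescaling the regularization parameter $\lambda>0$. Then $|f(x)|\le\|f\|$, so our bounds also hold in the supremum norm. Inside expectations $\Phi$ stands for $\Phi(X)$, and $\Phi\otimes\Phi$ is the operator $f\mapsto f(X)\Phi(X)$.

### 2.2 Least squares and contamination

For a distribution $Q$ on $\mathcal X\times\mathbb R$ with $\mathbb E_Q|Y|<\infty$, the LS-KBR estimator is
$$T_0(Q)=(\lambda+\mathbb E_Q[\Phi\otimes\Phi])^{-1}\mathbb E_Q[Y\Phi].$$
Throughout, $P$ is the clean distribution, $N$ is the distribution of the outliers, and
$$Q=(1-\epsilon)P+\epsilon N,\qquad 0\le\epsilon\le1.$$
If $N$ is the point mass $\Delta_z$ at $z=(z_x,z_y)$, we write $Q=P_{\epsilon,z}$. The influence function of a functional $T$ is the right derivative of $T(P_{\epsilon,z})$ at $\epsilon=0$.

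The breakdown point of $T$ at a sample of size $n$ is the smallest fraction $m/n$ such that replacing $m$ observations can make $\|T\|$ arbitrarily large [Donoho and Huber, 1983].

## 3 Reweighted LS-KBR

### 3.1 Definition

We use two conditions on the weight function $w$ and its score $\psi(r)=rw(r)$.

- $(w_1)$ $w:\mathbb R\to[0,1]$ is continuous, $w(0)=1$, and $|\psi|\le\beta<\infty$.
- $(w_2)$ $w$ is even and nonincreasing on $[0,\infty)$, and $\psi$ is Lipschitz with constant $L$.

**Definition 1** *For $f\in\mathcal H$ put $A_{Q,f}=\mathbb E_Q[w(Y-f(X))\,\Phi\otimes\Phi]$ and $S_{Q,f}=\lambda+A_{Q,f}$. One reweighting step maps $f$ to*
$$M_Qf=S_{Q,f}^{-1}\,\mathbb E_Q[w(Y-f(X))\,Y\Phi].$$
*For an initial fit $f^{(0)}$ we write $f^{(k)}=M_Q^kf^{(0)}$. For the least squares start we write $T_k(Q)=M_Q^kT_0(Q)$.*

This is the solution of the weighted regularized least squares problem. It exists for every $Q$, because $w(y-f(x))|y|\le\beta+\|f\|$. With
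$$G_Q(f)=\lambda f-\mathbb E_Q[\psi(Y-f(X))\Phi]$$
we have
$$M_Qf=S_{Q,f}^{-1}\big(A_{Q,f}f+\mathbb E_Q[\psi(Y-f(X))\Phi]\big)=f-S_{Q,f}^{-1}G_Q(f).\tag{1}$$
The fixed points of $M_Q$ are thus the zeros of $G_Q$, and they have norm at most $\beta/\lambda$.

### 3.2 Breakdown and the number of steps

In this subsection we assume only $(w_1)$ and $\mathbb E_P|Y|<\infty$. Put
$$\theta=\frac\epsilon\lambda,\qquad b=\frac{\beta+\mathbb E_P|Y|}{\lambda},\qquad R=840(1+\theta)b.$$
The radius $R$ depends neither on $N$ nor on the initial fit. Its numerical factor has not been optimized.

**Theorem 1** *Let $N=\sum_{i=1}^m\pi_i\Delta_{z_i}$, where the $z_i$ are arbitrary and need not be distinct. Put $\ell=m$ if $\epsilon\pi_i\le\lambda$ for all $i$, and $\ell=m+\lfloor\theta\rfloor$ otherwise. Then*
$$\|T_k(Q)\|\le R\quad\text{for all }k\ge\ell.$$
*For an arbitrary initial fit, $\|f^{(k)}\|\le R$ for all $k\ge\ell+1$.*

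The next theorem treats unrestricted contamination. Its second part gives the lower bounds for both settings.

**Theorem 2**

*(a) For every $N$, every initial fit and every $k\ge1$,*
$$\|f^{(k)}\|\le\max\Big\{R,\ \Big(\frac{4\theta(1+\theta)}{k}\Big)^k\|f^{(0)}\|\Big\}.$$

*(b) Let $\epsilon>0$, $k\ge0$, $t\ge(1+\theta)b$ and $K(x_0,x_0)\ge1/2$. There are $y_0,\dots,y_k\in[-t,t]$ such that $N=\frac1{k+1}\sum_i\Delta_{(x_0,y_i)}$ gives*
$$T_k(Q)(x_0)\ge\Big(\frac{\epsilon}{2(1+\lambda)(k+1)}\Big)^{k+1}t-2(1+\theta)b.$$

In part (b), one outlier attracts the least squares fit. Each of the others lies exactly on one of the successive fits, and so receives full weight in the next step.

**Corollary 1** *If $n\lambda\ge1$ and $0\le k<n$, the breakdown point of $T_k$ equals $(k+1)/n$ at every sample of size $n$.*

Indeed, replacing $m$ observations corresponds to $\epsilon=m/n$ and $\epsilon\pi_i=1/n\le\lambda$. Here $P$ is the empirical distribution of the remaining observations, or any fixed point mass if $m=n$. Theorem 1 applies when $m\le k$, and Theorem 2(b) when $m=k+1$.

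**Corollary 2** *Fix $\epsilon>0$. Let $k(t)$ be the least $k$ such that $\|T_k(Q)\|\le R$ for all $N$ with $\mathbb E_N|Y|\le t$. Then*
$$k(t)=(1+o(1))\frac{\log t}{\log\log t}\qquad(t\to\infty).$$

To see this, note that $\|T_0(Q)\|\le\theta t+b$. If $k\sim\alpha\log t/\log\log t$, then $(c/k)^kt=t^{1-\alpha+o(1)}$ for each fixed $c>0$. Apply part (a) with $\alpha>1$ and part (b) with $\alpha<1$. The lower bound in (b) decreases with $k$, so it also excludes all smaller $k$.

### 3.3 Influence functions

Call a fixed point $f_*$ of $M_P$ *regular* if, $P$-almost surely, $\psi$ is continuously differentiable near the residual $r_*=Y-f_*(X)$. For such a point define
$$H=\lambda+\mathbb E_P[\psi'(r_*)\,\Phi\otimes\Phi]$$
and, when $H$ is invertible,
$$IF(z)=H^{-1}\big(\psi(z_y-f_*(z_x))\Phi(z_x)-\lambda f_*\big).\tag{2}$$
Then $\|IF(z)\|\le2\beta\|H^{-1}\|$ for all $z$.

For differentiable $w$ we have $H=S_w-C_w$, where $S_w=S_{P,f_*}$ and $C_w=-\mathbb E_P[w'(r_*)r_*\,\Phi\otimes\Phi]$. Theorem 4 of Debruyne et al. [2010] identifies (2) as the influence function of the limit $f_*=T_\infty(P)$. It assumes $\mathbb E_PY^2<\infty$, $\mathbb E_Pw(r_*)>0$ and
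$$\|S_w^{-1}C_w\|<1.\tag{3}$$
We work with the following condition.

- $(U)$ $M_P$ has exactly one fixed point $f_*$, this point is regular, and $H$ is injective.

**Theorem 3** *Assume $(w_1)$, $(w_2)$ and $(U)$. Then $H$ is invertible. There are $\epsilon_0>0$, $C<\infty$, $q\in(0,1)$ and a function $\zeta$ with $\zeta(\epsilon)\to0$ as $\epsilon\to0$, depending only on $P,K,w,\lambda$, such that the following holds for all $\epsilon\le\epsilon_0$ and all $N$.*

*(a) $M_Q$ has exactly one fixed point $T_\infty(Q)$, and*
$$\|T_\infty(Q)-f_*-\epsilon\,\mathbb E_NIF\|\le\epsilon\zeta(\epsilon),\qquad\|f^{(k)}-T_\infty(Q)\|\le Cq^k(1+\|f^{(0)}\|).$$

*(b) If $\mathbb E_P|Y|<\infty$, then*
$$\|f^{(k)}-f_*-\epsilon\,\mathbb E_NIF\|\le\epsilon\zeta(\epsilon)+Cq^{k-\ell}\qquad\text{for all }k\ge\ell\tag{4}$$
*in each of these cases:*

1. *$N$ is supported on at most $m$ points, $f^{(0)}=T_0(Q)$ and $\ell=m$;*
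2. *$N$ is supported on at most $m$ points, $f^{(0)}$ is arbitrary and $\ell=m+1$;*
3. *$\mathbb E_N|Y|\le t$, $f^{(0)}=T_0(Q)$ and $\ell=k(t)$.*

*If $\psi$ has a Lipschitz derivative, one can take $\zeta(\epsilon)=C\epsilon$.*

Part (a) needs no moments. By Theorem 2(b), the value of $\ell$ is optimal in case 1 and asymptotically optimal in case 3.

For point contamination, applying (4) to both $P_{\epsilon,z}$ and $P$ gives, for all $k\ge1$,
$$\sup_z\Big\|\frac{T_k(P_{\epsilon,z})-T_k(P)}{\epsilon}-IF(z)\Big\|\le\zeta(\epsilon)+\frac{2Cq^{k-1}}{\epsilon}.$$
So $O(\log(1/\epsilon))$ steps reproduce the influence function of the limit for all $z$ simultaneously. The bias under point contamination is already bounded after one step, although the influence function of $T_1$ itself can be unbounded.

### 3.4 On the condition for convergence

**Theorem 4** *Assume $(w_1)$ and $(w_2)$, and let $P$ be any distribution.*

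*(a) If $\psi(r)+\gamma r$ is nondecreasing for some $0\le\gamma<\lambda$, then $M_P$ has exactly one fixed point. Condition $(U)$ holds whenever this point is regular.*

*(b) Suppose that $\psi$ has a Lipschitz derivative and that $(U)$ fails. Then there is $c>0$ such that for every $k\ge1$*
$$\sup_{\|f\|,\|g\|\le2\beta/\lambda}\|M_P^kf-M_P^kg\|\ge c/k.$$
*Hence the conclusion of Theorem 3 fails already for $\epsilon=0$.*

*(c) Let $f_*$ be a regular fixed point, not necessarily unique, at which $H$ is positive definite. Let $T$ be an initial estimator with $M_P^kT(P)\to f_*$ and $T(P_{\epsilon,z})\to T(P)$ as $\epsilon\to0$. Then the iteration at $P_{\epsilon,z}$ started from $T(P_{\epsilon,z})$ converges for small $\epsilon$, and its limit has influence function (2).*

Condition (3) implies that $H$ is positive definite. Indeed, $S_w^{-1}C_w$ is similar to the self-adjoint operator $S_w^{-1/2}C_wS_w^{-1/2}$, whose spectrum then lies in $(-1,1)$. Section 4.2 shows that the converse is false.

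The rate $q$ in Theorem 3 may depend on $\lambda$. In the classical regression model, Debruyne et al. [2010] bounded the norm in (3) when $\lambda=0$ or when the regression function vanishes. The next result is global, allows any regression function in $\mathcal H$, and tolerates contamination.

**Theorem 5** *Assume $(w_1)$ and $(w_2)$ with $\psi$ nondecreasing. Under $P$ let $Y=f_P(X)+e$, where $f_P\in\mathcal H$ and $e$ is symmetric, integrable and independent of $X$. Put $B=\|f_P\|+2\beta$ and $D=\beta+B+\mathbb E|e|$. Suppose that the difference quotients of $\bar\psi(u)=\mathbb E\psi(u-e)$ on $[-B-D,B+D]$ are at least $\nu\in(0,1/2]$. Then for all $\lambda>0$, $\epsilon\le\lambda$, $N$ and $f^{(0)}$,*
$$\|f^{(k)}-T_\infty(Q)\|\le\sqrt{1+1/\lambda}\,(1-\nu/2)^{k/2}\,\|f^{(0)}-T_\infty(Q)\|.$$

Combined with Theorem 1, this shows that $m+O(\log(1/(\lambda\eta)))$ steps give accuracy $\eta$ in this model, for small $\lambda$ and $\eta$, wherever the $m$ outliers lie.

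## 4 Examples

### 4.1 Weight functions

Huber, logistic, Hampel, Tukey and Cauchy weights all satisfy $(w_1)$ and $(w_2)$. They therefore share the breakdown point in Corollary 1.

For logistic weights, $\psi=\tanh$. Condition $(U)$ holds for every $P$ and $\lambda$, and a constant $\nu$ as in Theorem 5 always exists. For Huber weights with cutoff $\beta$, condition $(U)$ holds if $P(|r_*|=\beta)=0$. Redescending scores can have several fixed points when $\lambda$ is small. Section 3.2 and Theorem 4(c) remain available in that situation.

### 4.2 The operator norm can be arbitrarily large

Take logistic weights and the linear kernel on the unit disc. Let $X$ equal $x_1=(1,0)$ or $x_2=(\cos\alpha,\sin\alpha)$ with equal probabilities. Let $Y=0$ at $x_1$, and $Y=\pm1$ with equal probabilities at $x_2$. Then $f_*=0$. With $d=w(1)$ and $c=-w'(1)>0$,
$$S_w=\lambda+\tfrac12x_1x_1^t+\tfrac d2x_2x_2^t,\qquad C_w=\tfrac c2x_2x_2^t.$$
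As $\lambda\to0$, the vector $S_w^{-1}C_wx_2$ tends to the solution $g$ of $\langle g,x_1\rangle=0$ and $\langle g,x_2\rangle=c/d$. Its norm is $c/(d\sin\alpha)$. So (3) fails by an arbitrary factor for small $\alpha$ and $\lambda$, while Theorem 3 applies.

### 4.3 Very small regularization

We show that a lower bound on $n\lambda$ is needed in Corollary 1, and that the term $\lfloor\theta\rfloor$ in Theorem 1 has the right order. Take the linear kernel on the unit ball of $\mathbb R^3$ and a compactly supported $w$ satisfying $(w_1)$. Let $k\ge3$, $n=k+3$ and $a=1/(n\lambda)=160k$. Define
$$h_j=1-\frac j{2k},\qquad d_0=\frac1a,\qquad d_{j+1}=\frac{2-d_j+h_jh_{j+1}}{a+1},$$
so that $0<d_j\le3/a$ for $0\le j\le k$. For even $j$ put $g_j=(1,1-d_j,h_j)$ and $u_j=(1,0,0)$. For odd $j$ put $g_j=(1-d_j,1,h_j)$ and $u_j=(0,1,0)$.

For $j<k$ we have $\langle g_j,g_{j+1}\rangle=ad_{j+1}$. Hence $v_j=ad_{j+1}u_j-g_{j+1}$ is orthogonal to $g_j$, and $\|v_j\|^2\le11$. Evaluating $\langle v_j,g_i-g_j\rangle$ coordinatewise gives
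$$|a\langle v_j,g_i\rangle-80h_{j+1}(i-j)|\le12.$$
Since $h_{j+1}\ge1/2$, we get $\langle v_j,g_i\rangle\ne0$ for $i\ne j$ and $a\langle v_j,g_{j+1}\rangle\ge28$. Thus $x_j=v_j/\sqrt{a\langle v_j,g_{j+1}\rangle}$ lies in the unit ball.

The sample consists of the $k$ clean points $(x_j,0)$ and the three outliers $(u_0,t)$, $(u_1,t)$ and $(x_*,y_*t)$. To define the last one, put
$$p=g_0/a-d_0u_1+\sum_{j<k}\langle x_j,g_0\rangle x_j,\qquad\kappa=\max(4,\|p\|),$$
and take $x_*=p/\kappa$ and $y_*=\kappa+\langle x_*,g_0\rangle$. The normal equations give $T_0=tg_0$. Also $y_*>\sqrt3\ge|\langle x_*,g_j\rangle|$ for all $j$.

At the fit $tg_j$ with $j<k$, the points $(u_j,t)$ and $(x_j,0)$ have residual zero. All other residuals are nonzero multiples of $t$, so their weights vanish for large $t$. The identity
$$(I+au_ju_j^t+ax_jx_j^t)g_{j+1}=au_j$$
shows that the next fit is $tg_{j+1}$. Hence $T_k=tg_k$, and three outliers survive $k=\theta/480$ steps.

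## 5 Conclusion

The robustness of reweighted LS-KBR is attained after a finite and explicit number of steps. When $n\lambda\ge1$, each step protects against exactly one more outlier. Under $(U)$ and for small contamination, the iterates then approach the bounded influence expansion geometrically and uniformly.

The delay is caused entirely by the initial fit. Starting from zero, or from any fit of norm at most $R$, removes it, so such a start is preferable when only a few steps are affordable. As in Debruyne et al. [2010], the kernel, $\lambda$ and the residual scale are fixed, and there is no unpenalized intercept. Data driven choices of these quantities are not covered.

## Appendix

### A bound for one step

Define
$$V_1(\tau)=\theta\,\mathbb E_N[|Y|1_{|Y|\le\tau}],\qquad V_2(\tau)=\theta\,\mathbb E_N[Y^21_{|Y|\le\tau}].$$
Let $\chi(u)=\sqrt u/2$ for $0\le u\le1$ and $\chi(u)=u/(1+u)$ for $u\ge1$. The function $\chi^2$ is increasing and concave, and $\chi(u)\ge u/(1+u)$ for all $u\ge0$.

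**Lemma 1** *Let $s>0$, $\|f\|\le s$ and $\tau=1.05s$. Then*
$$\|M_Qf\|\le\min\{V_1(\tau),\ s\chi(V_2(\tau)/s^2)\}+21b.\tag{5}$$
*Moreover, $\|T_0(Q)\|\le\frac12\sqrt{V_2(\infty)}+b$ if $V_2(\infty)<\infty$.*

*Proof.* Abbreviate $A=A_{Q,f}$, $S=S_{Q,f}$ and $W=w(Y-f(X))$. If $|Y|>\tau$, then $|Y-f(X)|$ is at least $|Y|/21$ and at least $s/20$. Hence $W|Y|\le21\beta$ and $W|f(X)|\le20\beta$ on this event.

Since $\|S^{-1}\|\le1/\lambda$, the function $M_Qf$ is within $21b$ of
$$g=\epsilon S^{-1}\mathbb E_N[WY\Phi1_{|Y|\le\tau}].$$
Clearly $\|g\|\le V_1(\tau)$. Expanding $\langle g,Sg\rangle$ and dropping nonnegative terms gives
$$\lambda\|g\|^2\le\epsilon\,\mathbb E_N\big[W(Yg(X)-g(X)^2)1_{|Y|\le\tau}\big]\le\lambda V_2(\tau)/4.$$
This proves (5) when $V_2(\tau)\le s^2$. The same argument with $W=1$ and $\tau=\infty$ gives the bound for $T_0$.

Now let $V_2(\tau)>s^2$. We always have $Wf(X)^2\le s(\beta+|Y|)$, which we use under $P$. Under $N$ we use $Wf(X)^2\le20\beta s$ if $|Y|>\tau$, and $Wf(X)^2\le Y^2+2\beta s$ otherwise. The last inequality is trivial if $|f(X)|\le|Y|$, and follows by factoring $f(X)^2-Y^2$ if not. Together these give
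$$\langle f,Af\rangle/\lambda\le V_2(\tau)+20bs.$$
Take the spectral measure of $A/\lambda$ associated with $f$, and add mass $s^2-\|f\|^2$ at zero. Jensen's inequality for $\chi^2$ yields
$$\|S^{-1}Af\|\le s\chi\Big(\frac{V_2(\tau)}{s^2}+\frac{20b}s\Big)\le s\chi\Big(\frac{V_2(\tau)}{s^2}\Big)+5b,$$
because $\chi'\le1/4$ on $[1,\infty)$. By (1), $\|M_Qf-S^{-1}Af\|\le b$. ∎

Put $\delta=21b/R=1/(40(1+\theta))$. We have $V_2(\tau)/s^2\le1.1025\,\theta$ and $1-\chi(u)\ge1/(2+u)$. Therefore (5) implies
$$\|M_Qf\|\le\Big(1-\frac1{3(1+\theta)}\Big)s\qquad\text{whenever }s\ge\max(R,\|f\|).\tag{6}$$
In particular, the ball of radius $R$ is invariant under $M_Q$.

### Proof of Theorem 1

Suppose that $\|f^{(k)}\|>R$ for some $k\ge1$. We must show that $k\le\ell$. Put
$$s_j=\|f^{(j)}\|,\qquad\tau_j=1.05s_j,\qquad\xi_j=V_2(\tau_j)/s_j^2.$$
By (5) and (6),
$$s_0>\dots>s_k>R,\qquad(1-\delta)s_{j+1}\le s_j\chi(\xi_j)\quad(j<k).\tag{7}$$
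We use only (7), and this also covers the least squares start. Indeed, if $\|T_{k-1}(Q)\|>R$, put $s_j=\|T_{j-1}(Q)\|$ for $1\le j\le k$. Choose $s_0>s_1$ so large that $V_2(\tau_0)=V_2(\infty)\le s_0^2$. The last statement of Lemma 1 gives (7) for $j=0$.

By (7), $\xi_j>0$ and $s_j^2/s_{j+1}^2\ge(1-2\delta)/\chi(\xi_j)^2$ for $j<k$. Also $u/\chi(u)^2\ge\max(4,u+2)$ for $u>0$. Since $2\delta\le0.05$ and $2\delta(\xi_j+2)\le0.1$,
$$\frac{(1-2\delta)\xi_j}{\chi(\xi_j)^2}\ge\max(3.8,\ \xi_j+1.9).\tag{8}$$
Let $y_i$ be the response of $z_i$. Put $m_j=\#\{i:|y_i|\le\tau_j\}$ and $n_j=m_j-m_{j+1}\ge0$. If $n_j=0$, then $\xi_{j+1}=\xi_js_j^2/s_{j+1}^2$, and so
$$\xi_{j+1}\ge\max(3.8,\ \xi_j+1.9).\tag{9}$$

*Arbitrary masses.* At most $m$ indices $j<k$ have $n_j\ge1$. For each other index, (9) gives $V_2(\tau_{j+1})(s_{j+1}^{-2}-s_j^{-2})\ge1.9$. Telescoping separately for each outlier,
$$\sum_{j<k}V_2(\tau_{j+1})(s_{j+1}^{-2}-s_j^{-2})=\theta\sum_i\pi_iy_i^2\sum_{j<k:\ \tau_{j+1}\ge|y_i|}(s_{j+1}^{-2}-s_j^{-2})\le1.1025\,\theta.$$
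Hence at most $\lfloor\theta\rfloor$ indices have $n_j=0$, and $k\le m+\lfloor\theta\rfloor$.

*Masses with $\theta\pi_i\le1$.* Now $V_2(\tau_j)-V_2(\tau_{j+1})\le n_j\tau_j^2$, so
$$\xi_{j+1}\ge\frac{1-2\delta}{\chi(\xi_j)^2}\,(\xi_j-1.1025\,n_j).$$
Since $1.1025/\chi(3.8)^2<1.8$, inequality (8) gives
$$\xi_{j+1}\ge\xi_j+1.8(1-n_j)\qquad\text{if }\xi_j\ge3.8.\tag{10}$$
Suppose that $k>m$ and put $D_j=m_j+j$. Then $D_0<k\le D_k$ and $D_{j+1}-D_j=1-n_j\le1$. Let $i$ be the last index with $D_i<k$. Necessarily $n_i=0$ and $D_{i+1}=k$, so $\xi_{i+1}\ge3.8$ by (9). As $D_j\ge k$ for all $j>i$, induction with (10) gives
$$\xi_j\ge3.8+1.8(D_j-k)\qquad(i<j\le k).$$
In particular $\xi_k\ge3.8+1.8m_k$. But $\xi_k\le1.1025\,m_k$ by its definition. This contradiction proves $k\le m$. ∎

### Proof of Theorem 2

(a) Keep the notation $s_j,\tau_j$ and suppose that $s_k>R$. By (5), $(1-\delta)s_{j+1}\le V_1(\tau_j)$ for $j<k$. By (6), the $s_j$ decrease geometrically, so
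$$\sum_{j<k:\ \tau_j\ge|y|}\frac{|y|}{s_j}\le1.05\cdot3(1+\theta)\qquad\text{for every }y.$$
Integrating with respect to $N$ gives
$$\sum_{j<k}\frac{s_{j+1}}{s_j}\le\frac{40}{39}\cdot3.15\,\theta(1+\theta)\le4\theta(1+\theta).$$
The inequality of arithmetic and geometric means now bounds $s_k/s_0$ as claimed.

(b) Put $y_0=t$ and $b'=(1+\theta)b$, and let $(y_1,\dots,y_k)$ range over $[-b',t]^k$. Let $S_j$ be the operator inverted in the computation of $T_j(Q)$, and let $w_{ij}$ be the weight of $(x_0,y_i)$ in that computation. Thus $w_{i0}=1$. Put
$$\gamma_j=\langle\Phi(x_0),S_j^{-1}\Phi(x_0)\rangle,\qquad\alpha_{ij}=\frac{\epsilon\gamma_jw_{ij}}{k+1}.$$
Then
$$u_j:=T_j(Q)(x_0)=\sum_i\alpha_{ij}y_i+v_j,\qquad|v_j|\le b.$$
With $W_j=\epsilon\sum_iw_{ij}/(k+1)\le\epsilon$, we have the operator inequalities
$$\lambda+W_j\Phi(x_0)\otimes\Phi(x_0)\le S_j\le1+\lambda.$$
They imply $\gamma_j\ge1/(2(1+\lambda))$ and $\sum_i\alpha_{ij}=\gamma_jW_j\le\theta/(1+\theta)$. Consequently $-b'\le u_j\le t$.

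The map $(y_1,\dots,y_k)\mapsto(u_0,\dots,u_{k-1})$ thus sends the cube into itself. It is continuous by $(w_1)$ and dominated convergence. For $k\ge1$, Brouwer's theorem gives a point with $y_j=u_{j-1}$ for $1\le j\le k$. At this point $w_{jj}=1$ for $0\le j\le k$, which also holds trivially if $k=0$. Hence
$$\alpha_{jj}\ge c:=\frac{\epsilon}{2(1+\lambda)(k+1)}.$$
The negative responses and $v_j$ together contribute at least $-b'$ to $u_j$. Therefore $u_j\ge c\max(y_j,0)-b'\ge cy_j-b'$. Iterating and using $c\le1/2$ gives $u_k\ge c^{k+1}t-2b'$. ∎

### Descent and linear convergence

We use the classical majorization argument for reweighting [Huber, 1981] and the shifted loss of Christmann et al. [2009]. Let $\rho(r)=\int_0^r\psi$ and
$$J_Q(f)=\tfrac\lambda2\|f\|^2+\mathbb E_Q[\rho(Y-f(X))-\rho(Y)].$$
This functional is finite and coercive, with gradient $G_Q$. Weakly convergent sequences in $\mathcal H$ are bounded and converge pointwise. By dominated convergence $J_Q$ is therefore weakly sequentially lower semicontinuous. So it has a minimizer, which is a fixed point of $M_Q$.

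By $(w_2)$ the map $u\mapsto\rho(\sqrt u)$ is concave, so $\rho(r')\le\rho(r)+\frac12w(r)(r'^2-r^2)$. This gives
$$J_Q(f+h)\le J_Q(f)+\langle G_Q(f),h\rangle+\tfrac12\langle h,S_{Q,f}h\rangle.\tag{11}$$
Using (1) and $\lambda\le S_{Q,f}\le1+\lambda$, we obtain
$$J_Q(f)-J_Q(M_Qf)\ge\tfrac12\langle G_Q(f),S_{Q,f}^{-1}G_Q(f)\rangle\ge\max\Big\{\frac{\|G_Q(f)\|^2}{2(1+\lambda)},\ \frac\lambda2\|M_Qf-f\|^2\Big\}.\tag{12}$$

The next lemma is the standard passage from an error bound to linear convergence [Luo and Tseng, 1993].

**Lemma 2** *Let $G_Q(f_Q)=0$ and $\Gamma=J_Q-J_Q(f_Q)$. Let $\Omega$ be invariant under $M_Q$. Suppose that $\Gamma\ge0$ and $\|G_Q(f)\|\ge\mu\|f-f_Q\|$ on $\Omega$, where $0<\mu\le1$. Then, with $q^2=1-\mu^2/(1+\lambda)^2$,*
$$\|M_Q^kf-f_Q\|\le\frac{1+\lambda}\mu\,q^k\|f-f_Q\|\qquad(f\in\Omega).$$

*Proof.* By (11), $\Gamma(f)\le\frac{1+\lambda}2\|f-f_Q\|^2$. By (12),
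$$\Gamma(f)\ge\Gamma(f)-\Gamma(M_Qf)\ge\frac{\mu^2}{2(1+\lambda)}\|f-f_Q\|^2\ge(1-q^2)\Gamma(f).$$
Thus $\Gamma(M_Q^kf)\le q^{2k}\Gamma(f)$, and the upper and lower bounds on $\Gamma$ give the claim. ∎

### Proof of Theorem 3

*Step 1: linearization.* Define
$$\omega(a)=\mathbb E_P\sup_{u\ne v\in[-a,a]}\Big|\frac{\psi(r_*+u)-\psi(r_*+v)}{u-v}-\psi'(r_*)\Big|,\qquad\omega(0)=0.$$
By regularity and dominated convergence, $\omega(a)\to0$ as $a\to0$. If $\psi'$ is $L'$-Lipschitz, then $\omega(a)\le L'a$.

The map $G_Q-G_P$ is bounded by $2\beta\epsilon$ and is $2L\epsilon$-Lipschitz. For $f,g$ in the closed ball $\mathcal B_a$ of radius $a$ about $f_*$, we therefore have
$$\|G_Q(f)-G_Q(g)-H(f-g)\|\le(\omega(a)+2L\epsilon)\|f-g\|.\tag{13}$$
The operator $H-\lambda$ is compact and $H$ is injective. By the Fredholm alternative $H$ is invertible, so $\|Hh\|\ge2\sigma\|h\|$ for some $\sigma\in(0,1]$. Fix $a>0$ and $0<\epsilon_0\le\min(1,\lambda)$ with $\omega(a)+2L\epsilon_0\le\sigma$. Then
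$$\|G_Q(f)-G_Q(g)\|\ge\sigma\|f-g\|\qquad(f,g\in\mathcal B_a).\tag{14}$$

*Step 2: a global error bound at $P$.* We claim that $\|G_P(f)\|\ge c\|f-f_*\|$ for some $c>0$ and all $f$. Otherwise there are $f_i$ with $\|G_P(f_i)\|/\|f_i-f_*\|\to0$. By (14) they eventually lie outside $\mathcal B_a$. They are bounded, because $\|G_P(f)\|\ge\lambda\|f\|-\beta$.

Pass to a weakly convergent subsequence. It converges pointwise, so $\mathbb E_P[\psi(Y-f_i(X))\Phi]$ converges in norm. Since $G_P(f_i)\to0$, the $f_i$ converge in norm as well. Their limit is a zero of $G_P$ different from $f_*$, contradicting $(U)$.

*Step 3: a global error bound at $Q$.* Reduce $\epsilon_0$ so that $4\beta\epsilon_0\le ca$. Let $f_Q$ minimize $J_Q$. As $\|G_P(f_Q)\|\le2\beta\epsilon$, Step 2 gives
$$\|f_Q-f_*\|\le2\beta\epsilon/c\le a/2.\tag{15}$$
For $f\notin\mathcal B_a$,
$$\|G_Q(f)\|\ge c\|f-f_*\|-\tfrac{ca}2\ge\tfrac c2\|f-f_*\|\ge\tfrac c3\|f-f_Q\|.$$
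Together with (14), this shows that $\|G_Q(f)\|\ge\mu\|f-f_Q\|$ on all of $\mathcal H$, with $\mu=\min(\sigma,c/3)$. So $f_Q=T_\infty(Q)$ is the only fixed point. Lemma 2 and $\|f_Q\|\le\beta/\lambda$ give the second inequality of (a).

*Step 4: the expansion.* We have $G_Q(f_*)=\epsilon G_N(f_*)=-\epsilon H\,\mathbb E_NIF$. Apply (13) to $f_Q$ and $f_*$ with radius $2\beta\epsilon/c$. This gives the first inequality of (a), with
$$\zeta(\epsilon)=\frac{\beta}{c\sigma}\big(\omega(2\beta\epsilon/c)+2L\epsilon\big).$$

*Step 5: finitely many steps.* Since $\epsilon\le\lambda$, Theorem 1 or the definition of $k(t)$ gives $\|f^{(\ell)}\|\le R\le1680b$ in each case of (b). Apply (a) with $f^{(\ell)}$ as the initial fit, and enlarge $C$. ∎

### Proof of Theorem 4

(a) The assumption gives $\langle G_P(f)-G_P(g),f-g\rangle\ge(\lambda-\gamma)\|f-g\|^2$. So the minimizer of $J_P$ is the only zero of $G_P$. If it is regular, then $H\ge\lambda-\gamma>0$.

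(b) The claim is immediate if there are two fixed points. Otherwise the only fixed point $f_*$ minimizes $J_P$ and is regular. Since $(U)$ fails, $Hh=0$ for some unit vector $h$. Let $f=f_*+uh$ with $u>0$. By (13),
$$J_P(f)-J_P(f_*)=\int_0^u\langle G_P(f_*+vh),h\rangle\,dv\le L'u^3/3.$$
Summing (12) over $k$ steps and using the Cauchy–Schwarz inequality gives $\|M_P^kf-f\|^2\le kL'u^3/\lambda$. Take $u=k^{-1}\min\{\beta/\lambda,\lambda/(4L')\}$. Then $\|f\|\le2\beta/\lambda$ and $\|M_P^kf-M_P^kf_*\|\ge u/2$.

(c) As $H$ is positive definite and $H-\lambda$ is compact, $H\ge2\sigma$ for some $\sigma\in(0,1]$. Choose $a$ and $\epsilon_0$ as in Step 1. By (13), $J_Q$ is $\sigma$-strongly convex on $\mathcal B_a$. Its minimizer $f_Q$ on this ball satisfies
$$\sigma\|f_Q-f_*\|\le\|G_Q(f_*)\|\le2\beta\epsilon.$$
So (15) holds with $c=\sigma$ for small $\epsilon$, and $G_Q(f_Q)=0$. On $\mathcal B_a$ we then have $\|G_Q(f)\|\ge\sigma\|f-f_Q\|$ and $\Gamma(f)\ge\frac\sigma2\|f-f_Q\|^2$.

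By (1), $\|M_Qf-f_Q\|\le(2+L/\lambda)\|f-f_Q\|$. Put $a_1=a/(4+2L/\lambda)$ and
$$\Omega=\{f\in\mathcal B_a:\ \Gamma(f)\le\sigma a_1^2/2\}.$$
If $f\in\Omega$, then $\|f-f_Q\|\le a_1$, so $M_Qf\in\mathcal B_a$. By (12), $M_Qf\in\Omega$. Lemma 2 thus gives convergence to $f_Q$ from every point of $\Omega$.

By (11) and (15), $\Omega$ contains an open ball about $f_*$ that is the same for all small $\epsilon$. This ball contains $M_P^jT(P)$ for some $j$. The map $(\epsilon,f)\mapsto M_{P_{\epsilon,z}}f$ is continuous, so for small $\epsilon$ the ball also contains $M_{P_{\epsilon,z}}^jT(P_{\epsilon,z})$. The iteration therefore converges to $f_Q$ with $Q=P_{\epsilon,z}$, and Step 4 gives (2). ∎

### Proof of Theorem 5

Here $J_Q$ is $\lambda$-strongly convex for every $Q$. Write $f_Q=T_\infty(Q)$ for its minimizer, and $f_*$ for that of $J_P$. We have
$$G_P(f)=\lambda f+\mathbb E_P[\bar\psi(f(X)-f_P(X))\Phi],$$
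and $u\bar\psi(u)\ge0$ by symmetry and monotonicity. Thus $\langle G_P(f_*),f_*-f_P\rangle=0$ implies $\langle f_*,f_*-f_P\rangle\le0$, whence $\|f_*-f_P\|\le\|f_P\|$. Strong convexity gives $\|f_Q-f_*\|\le2\beta\epsilon/\lambda\le2\beta$. Therefore $\|f_Q-f_P\|\le B$.

Let $u\in\mathbb R$ and $|v|\le B$. Since $|u-v|\le|u-e|+|e|+B$,
$$\mathbb E[w(u-e)]\,|u-v|\le\min(|u-v|,D)\le\nu^{-1}|\bar\psi(u)-\bar\psi(v)|.$$
Apply this with $u=f(X)-f_P(X)$ and $v=f_Q(X)-f_P(X)$, and put $h=f-f_Q$. The contribution of $N$ to $\langle G_Q(f)-G_Q(f_Q),h\rangle$ is nonnegative, so
$$\langle G_Q(f),h\rangle\ge\lambda\|h\|^2+\nu(1-\epsilon)\mathbb E_P[w(Y-f(X))h(X)^2]\ge\nu\langle h,S_{Q,f}h\rangle.$$
The last step uses $\nu(\lambda+\epsilon)\le\lambda$. For $h\ne0$, the Cauchy–Schwarz inequality and convexity give
$$\langle G_Q(f),S_{Q,f}^{-1}G_Q(f)\rangle\ge\frac{\langle G_Q(f),h\rangle^2}{\langle h,S_{Q,f}h\rangle}\ge\nu\langle G_Q(f),h\rangle\ge\nu\Gamma(f).$$
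By (12), $\Gamma(M_Qf)\le(1-\nu/2)\Gamma(f)$. The theorem follows from $\frac\lambda2\|h\|^2\le\Gamma(f)\le\frac{1+\lambda}2\|h\|^2$. ∎
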